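# Pairwise Correlations Determine the Sample Complexity of Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Kane and Stewart derived both Statistical Query lower bounds and sample lower bounds for testing from one estimate on pairwise correlations. We prove that for sample complexity this method is *complete*: an optimal lower bound can always be read off from pairwise correlations.

Our main results concern (1) testing $N(0,I)$ against an arbitrary set of means, and (2) testing any distribution against any class of alternatives whose likelihood ratios are at most $B$. For Problem (1), the threshold given by the plain second moment method is within a factor of $2$ of the true detection threshold, and the constant $2$ is optimal. For Problem (2), it determines the sample complexity within a factor of $O(B)$, which is also optimal. Neither result assumes convexity, symmetry or product structure, and neither loses a logarithmic or dimension-dependent factor.

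Consequently, the sample complexity of a bounded testing problem is characterized by a Statistical Query dimension, and it agrees up to constants with that of an associated Gaussian problem. We also find the sample complexity of every bounded, mean-zero hidden-direction problem. Finally, we characterize *robust* Gaussian mean testing for every set of means whose norms are of the order of the noise rate.

## 1 Introduction

### 1.1 Background and Overview

In a goodness-of-fit problem we are given a distribution $P_0$, a class $\mathcal P$ of alternatives, and i.i.d. samples from an unknown distribution. We must decide whether that distribution is $P_0$ or belongs to $\mathcal P$. Let $R(N)$ be the smallest worst-case sum of the two error probabilities achievable with $N$ samples. The *sample complexity* $N^*$ is the least $N$ with $R(N)\le 3/10$.

For learning problems, VC dimension and metric entropy give general descriptions of the sample complexity. Testing often needs far fewer samples than learning, and its sample complexity has been determined one family of problems at a time.

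**The Correlation Method.** The pairwise correlation of two alternatives is
$$\chi(P,Q)=\int \frac{dP}{dP_0}\frac{dQ}{dP_0}\,dP_0-1 .$$
Diakonikolas, Kane and Stewart [DKS17] bounded this quantity for distributions that are Gaussian except in one hidden direction, and they used the bound in two ways. A large family with small correlations has large Statistical Query (SQ) dimension, which gives computational lower bounds. Small correlations also bound the second moment of a likelihood ratio, which gives sample lower bounds against all testers.

The second use is the classical method of Ingster (see [IS03]). Define
$$\mathcal E(t)=\inf_\pi\ \mathop{\mathbf E}_{P,Q\sim\pi}\big[e^{t\chi(P,Q)}\big],\qquad N_{\rm cor}=\sup\{t\ge0:\mathcal E(t)\le2\},$$
where $\pi$ ranges over finitely supported priors on $\mathcal P$, and $P,Q$ are independent. The method shows that $N^*\ge N_{\rm cor}$.

There is an evident reason to doubt a converse. A second moment can be dominated by samples that almost never occur, and many lower bound proofs therefore condition on a problem-specific event of the data. Moreover, $N_{\rm cor}$ depends only on a Gram matrix, whereas a tester may use any feature of the distributions.

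**Question 1.1.** *Do pairwise correlations determine the sample complexity of testing? How much can the correlation method lose?*

**Robust Testing.** The testing application in [DKS17] showed that noise raises the cost of testing an $n$-dimensional Gaussian mean from order $\sqrt n$ to order $n$. Later work treated sparse means [GC22] and found the dependence on all parameters for unstructured means [CHLLN23]. These results concern particular sets of alternatives.

**Question 1.2.** *For an arbitrary set of means, what is the sample complexity of testing with noise, and what is it without noise?*

### 1.2 Our Results

**Gaussian Means.** Let $P_0=N(0,I)$ and $\mathcal P=\{N(\theta,I):\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^n$ is any nonempty set. Here $1+\chi=e^{\langle\theta,\theta'\rangle}$. In this model we define $\mathcal E$ and $N_{\rm cor}$ with $\langle\theta,\theta'\rangle$ in place of $\chi$. Then $\mathcal E(N)$ is exactly the infimum of the second moments of the $N$-sample likelihood ratios.

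**Theorem 1.1 (Gaussian Mean Testing).** *For every $\Theta$, every $N\ge1$ and every $0<\delta<1/2$,*
$$\frac1{1+\mathcal E(N)}\ \le\ R(N)\ \le\ 4\,\mathcal E\big((\tfrac12-\delta)N\big)^{-\delta/9}.$$
*In particular, $N_{\rm cor}\le N^*\le 1+576\,N_{\rm cor}$.*

Consider any sequence of such problems. If $\mathcal E(N)$ stays bounded, no test with $N$ samples has vanishing error. If $\mathcal E(N)\to\infty$, then $\lceil(2+\eta)N\rceil$ samples suffice for vanishing error, for every fixed $\eta>0$. Thus no refinement of the second moment method can improve its threshold by more than a factor of $2$. This factor is attained (Remark 4.3).

**Arbitrary Distributions.** Our second theorem answers Question 1.1 on any sample space.

**Theorem 1.2 (General Testing Problems).** *If $dP/dP_0\le B$ for all $P\in\mathcal P$, then*
$$N_{\rm cor}\ \le\ N^*\ \le\ 1+2^{15}B\,N_{\rm cor}.$$

The linear dependence on $B$ is necessary (Remark 3.3). If the likelihood ratios are unbounded but each of their moments is uniformly bounded, we still obtain $N^*=N_{\rm cor}^{1+o(1)}$ (Corollary 3.4).

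For constant $B$, Theorem 1.2 has the following consequences, proved in Section 5.1.

- The sample complexity is, up to constants, the largest $t$ for which some prior makes correlations of size $\gamma$ as rare as $e^{-t\gamma}$, simultaneously for all $\gamma$. So every sample lower bound comes from a lower bound on an SQ dimension.
- Two problems with the same correlations have the same sample complexity up to constants. In particular, every problem on a finite domain is equivalent to a Gaussian mean problem, even when there are far fewer samples than domain elements.
- To prove a sample upper bound, it is enough to control a statistic's expectations and its variance under the *null*. Its variance under the alternatives need not be analyzed.

**Hidden Directions.** Let $A$ be a distribution on $\mathbb R$. Let $\mathbf P_v$ equal $A$ along the unit vector $v\in\mathbb R^n$ and be an independent standard Gaussian on $v^\perp$. Put $a_j=\mathbf E_A[He_j]/\sqrt{j!}$. For mean-zero $A$, [DKS17, Section 7] proves a lower bound of $\Omega(n/\chi^2(A,N(0,1)))$ samples and discusses whether matching more moments helps. For bounded $A$ we obtain the exact order.

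**Theorem 1.3 (Hidden-Direction Testing).** *Let $n\ge2$. Let $A\ne N(0,1)$ have mean zero and density at most $B$ times that of $N(0,1)$. Set*
$$W=\sup_{m\ge2}\frac1{\log m}\sum_{j=2}^m a_j^2 .$$
*The sample complexity of testing $N(0,I)$ against $\{\mathbf P_v\}$ is $\Omega(n/W)$ and $O(Bn/W)$.*

In particular, matching $m$ moments improves the lower bound by a factor of $\Omega(\log(m+1))$.

**Robust Gaussian Mean Testing.** Let $N^*_\epsilon$ be the sample complexity of testing $N(0,I)$ against all distributions within total variation distance $\epsilon$ of some $N(\theta,I)$ with $\theta\in\Theta$. Define
$$H(\delta)=\sup_\pi\ \log\frac1{\max_{\|u\|=1}\pi\{\theta:\langle u,\theta\rangle\ge\delta\}},$$
where $\pi$ ranges over finitely supported priors on $\Theta$. Roughly, $e^{H(\delta)}$ is the number of guesses needed to find a direction in which the mean is at least $\delta$.

**Theorem 1.4 (Robust Testing for Every Set of Means).** *Let $0<\epsilon\le1/10$ and $K\ge1$, and suppose that $\|\theta\|\le K\epsilon$ on $\Theta$. Then*
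$$N^*_\epsilon=O\big((1+H(10\epsilon))/\epsilon^2\big).$$
*If $H(\epsilon/4)>64K^2$, then also $N^*_\epsilon=\Omega_K\big(H(\epsilon/4)/\epsilon^2\big)$.*

Theorems 1.1 and 1.4 answer Question 1.2 when signal and noise are comparable. Without noise, a tester can profit from many tiny correlations between the candidate means. With noise, it can do essentially no better than searching for a direction correlated with the true mean.

### 1.3 Our Approach and Techniques

Suppose that testing with $N$ samples is impossible. Then some prior $\pi$ has a likelihood ratio $L$ that is bounded with constant probability under the alternative. We discard the alternatives for which this fails, and we show that the remaining prior has exponentially decaying correlations.

Fix a remaining alternative $P$. Let $A$ be the set of remaining alternatives that are strongly correlated with $P$, and let $M$ be their contribution to $L$. When the data come from $P$, the correlation multiplies $M$ by an exponentially large factor. Since $L$ is still bounded, $M$ must often be exponentially small before this multiplication. On the other hand, a constant fraction of $\mathbf E[M]=\pi(A)$ comes from outcomes where $M$ is bounded. A lower-tail inequality shows that both can hold only if $\pi(A)$ is exponentially small.

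**Gaussian Means.** Here the exponential factor comes from translating the data. The function $\log M$ is convex, so Ehrhard's inequality reduces the lower-tail estimate to a statement about a convex function of one variable. Comparing that function with a line gives the sharp constant.

**Arbitrary Distributions.** In general there is no translation, and we replace it by two erasure channels. The first erases samples obliviously. The second performs rejection sampling towards $P$. The first applied to $P$ has the same output law as the second applied to $P_0$. After noise is added to the second, the two likelihood ratios of any alternative $Q$ agree except at the erasure symbol, where they differ by a multiple of $\chi(P,Q)$. Reverse hypercontractivity then provides the lower-tail estimate.

**Robust Testing.** An exponential tilt turns a prior that is hard to guess into a sub-Gaussian prior with a small mean. The adversary removes this mean and then cancels the first moment of each alternative, as in [DKS17]. This squares the correlations.

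### 1.4 Related Work

Matching upper bounds for the second moment method are known for many individual problems. Examples include smoothness classes and ellipsoids [IS03, Bar02], uniformity testing [Pan08], and convex cones [WWG19]. Combinatorial sets of means are studied in [ACHZ08, ABDL10], which give the general second moment lower bound and compare it with particular tests. Conditional second moments sharpen thresholds in spiked models [BMVVX18, PWB20]. Correlation-based SQ dimensions [FGRVX17] are related to low-degree tests in [BBHLS21]. We are not aware of an earlier converse that holds for arbitrary classes of alternatives and all tests.

The closest antecedent of Theorem 1.1 is in the theory of Gaussian multiplicative chaos. The translation identity that we use is the standard size-biasing identity of that theory. The exponent $1/2$ appears there in a conjecture of Kahane [Kah85]; see [ST94, Sha16]. Shamov [Sha16] showed that the kernel of a subcritical chaos has all polynomial moments after a change of measure. Corollary 4.4 gives the exponential moment of order $1/2$ for random translations of a Gaussian sequence.

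Ehrhard's inequality was used to bound lower deviations of convex functions by Paouris and Valettas [PV18], and to study their moment generating functions by Chen [Che23]. Reverse hypercontractivity is due to Borell [Bor82], and on general product spaces to Mossel, Oleszkiewicz and Sen [MOS13]. We prove the case that we need. Regularizing a measure by an exponential tilt is a familiar device in convex geometry [Kla06].

### 1.5 Discussion and Future Directions

Our upper bounds are information-theoretic and do not give efficient tests. The null hypothesis is always a single distribution, and it would be interesting to find the right statement for composite nulls. Theorem 1.4 also leaves open the sharp dependence on $K$.

### 1.6 Organization

Section 2 collects preliminaries. Sections 3 and 4 prove Theorems 1.2 and 1.1, respectively. Section 5 contains applications, including Theorem 1.3. Section 6 proves Theorem 1.4.

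## 2 Definitions and Preliminaries

Logarithms are natural, and $\Phi$ is the standard normal distribution function. Priors are finitely supported unless stated otherwise. We write $\mathbf E_0$ for expectation under the null. Formally,
$$R(N)=\inf_\psi\sup_{P\in\mathcal P}\Big(\mathbf E_{P_0^{N}}[\psi]+\mathbf E_{P^{N}}[1-\psi]\Big),$$
where $\psi$ ranges over measurable functions with values in $[0,1]$.

Put $\phi_P=dP/dP_0-1$, so that $\chi(P,Q)=\mathbf E_0[\phi_P\phi_Q]$. For a prior $\pi$, let
$$L_\pi(x_1,\dots,x_N)=\sum_P\pi(P)\prod_{i=1}^N(1+\phi_P(x_i)),\qquad r_\pi=\mathbf E_0[\min(L_\pi,1)].$$

**Fact 2.1 (Minimax theorem for tests [Kra55, LC86]).** *For every prior on alternatives that are absolutely continuous with respect to $P_0$, we have $R(N)\ge r_\pi$. If all alternatives are absolutely continuous, then $R(N)=\sup_\pi r_\pi$.*

**Fact 2.2.** *We have $r_\pi\ge1/(1+\mathbf E_0[L_\pi^2])$ and $\mathbf E_0[L_\pi^2]=\mathbf E[(1+\chi)^N]\le\mathbf E[e^{N\chi}]$.*

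*Proof.* Use $\min(L,1)\ge L/(1+L)$ and apply Jensen's inequality under the measure with density $L$. The second statement follows by expanding the square, since $0\le1+\chi\le e^\chi$. ∎

The next fact applies both to $\chi$ and to $\langle\theta,\theta'\rangle$.

**Fact 2.3.**

1. *For every prior, $\mathbf E[\chi^j]\ge0$ for all integers $j\ge0$. Hence $\mathcal E$ is nondecreasing, and $\mathbf E[e^{-t\chi}]\le\mathbf E[e^{t\chi}]$ for $t\ge0$.*
2. *For $k\ge1$, we have $\mathbf E[e^{t\chi/k}]\le\mathbf E[e^{t\chi}]^{1/k}$.*
3. *Suppose that $\chi$ is bounded and is preserved by a compact group acting transitively on the alternatives. Then $\mathcal E(t)=\mathbf E_{P,Q\sim\lambda}[e^{t\chi}]$, where $\lambda$ is the invariant probability measure.*

*Proof.* Powers of a Gram kernel are positive semidefinite, which gives (1). Part (2) is Jensen's inequality.

For (3), the kernel $e^{t\chi}$ is positive semidefinite, and its integral against $\lambda$ in one variable is constant. Expanding its quadratic form at $\pi-\lambda$ shows that no prior $\pi$ does better than $\lambda$. Empirical measures of independent draws from $\lambda$ approach the value of $\lambda$ in expectation. ∎

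For every integer $N<N_{\rm cor}$, these facts give $R(N)\ge1/3$. Thus $N^*\ge N_{\rm cor}$. They also give the lower bound on $R(N)$ in Theorem 1.1.

## 3 From Sample Lower Bounds to Correlation Bounds

We derive Theorem 1.2 from the following statement. It says that any hard prior has small correlations once it is restricted to a set of constant mass.

**Proposition 3.1.** *Let $\pi$ be a prior on distributions with $dP/dP_0\le B$, and suppose that $r_\pi\ge1/4$ for $N$ samples. There is a set $S$ with $\pi(S)\ge2^{-7}$ such that, for every $P\in S$ and $\gamma>0$,*
$$\pi\{Q\in S:\chi(P,Q)\ge\gamma\}\le2^8\exp\Big(-\frac{N\gamma}{2^{10}B}\Big).$$

*Proof of Theorem 1.2.* Let $1\le N<N^*$. By Fact 2.1, some prior has $r_\pi\ge1/4$. Condition it on the set $S$ of Proposition 3.1, and put $t=N/(2^{11}B)$. Under the conditioned prior,
$$\mathbf E[e^{t\chi}]\le1+\int_0^\infty te^{t\gamma}\,2^{15}e^{-2t\gamma}\,d\gamma\le2^{16}.$$
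Fact 2.3(2) now gives
$$\mathbf E\big[\exp\big(N\chi/(2^{15}B)\big)\big]\le2.\tag{1}$$
Hence $N\le2^{15}BN_{\rm cor}$ for every $N<N^*$. ∎

### 3.1 A Reverse Hypercontractive Inequality

Let $\nu$ be a probability measure. Given $y=(y_1,\dots,y_N)$, form $z$ by independently replacing each coordinate, with probability $1/2$, by a fresh draw from $\nu$. Define $Tf(y)=\mathbf E[f(z)\mid y]$.

**Lemma 3.2.** *For bounded $f,g\ge0$, with all expectations under $\nu^N$,*
$$\mathbf E[g\cdot Tf]\ge\mathbf E[\sqrt f]^2\,\mathbf E[\sqrt g]^2.$$

*Proof.* First let $N=1$. By scaling, we may assume that $u=\sqrt f$ and $v=\sqrt g$ have mean $1$. Let $\sigma$ and $\tau$ be their standard deviations. Then
$$\mathbf E[u^2v^2]\ge2\mathbf E[uv]-1\ge1-2\sigma\tau,\qquad \mathbf E[u^2]\,\mathbf E[v^2]\ge1+\sigma^2+\tau^2 .$$
The quantity $\mathbf E[g\cdot Tf]$ is the average of the two left-hand sides, so it is at least $1$.

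For general $N$, condition on $(y_N,z_N)$. By induction, the conditional expectation of $f(z)g(y)$ is at least $F(z_N)G(y_N)$, where $F(a)=\mathbf E[\sqrt{f(\cdot,a)}]^2$ and $G(a)=\mathbf E[\sqrt{g(\cdot,a)}]^2$. Apply the case $N=1$ to $F$ and $G$. ∎

### 3.2 Proof of Proposition 3.1

A *channel* $C$ is a randomized map applied independently to each sample. Write $QC$ for its output law on input $Q$. For a set $A$ of alternatives, define
$$M_A^C=\sum_{Q\in A}\pi(Q)\,\frac{d(QC)^N}{d(P_0C)^N}.$$
We omit the superscript for the identity channel. Under the null, $M_A^C$ is the conditional expectation of $M_A$ given the outputs.

**Step 1: Making every subset hard.** Let $w_0=\min(1,1/L_\pi)$. Then $\sum_Q\pi(Q)\mathbf E_{Q^N}[w_0]=r_\pi\ge1/4$. So the set
$$S_1=\{Q:\mathbf E_{Q^N}[w_0]\ge1/8\}$$
has $\pi(S_1)\ge1/8$. Since $M_A\le L_\pi$, we have $\min(M_A,1)\ge M_Aw_0$. By Jensen's inequality, every $A\subseteq S_1$ and *every* channel $C$ therefore satisfy
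$$\mathbf E_{(P_0C)^N}[\min(M_A^C,1)]\ \ge\ \mathbf E_0[\min(M_A,1)]\ \ge\ \mathbf E_0[M_Aw_0]\ \ge\ \pi(A)/8.\tag{2}$$

**Step 2: An oblivious channel.** Set $\alpha=1/(64B)$, and add a symbol $\perp$ to the sample space. The channel $V$ outputs its input with probability $\alpha/2$, a fresh draw from $P_0$ with probability $\alpha/2$, and $\perp$ otherwise. Thus
$$\frac{d(QV)}{d(P_0V)}(y)=\begin{cases}1+\phi_Q(y)/2,&y\ne\perp,\\ 1,&y=\perp.\end{cases}\tag{3}$$

Let $M=M^V_{S_1}$ and $w=\min(1,1/M)$. By (2),
$$\sum_{P\in S_1}\pi(P)\,\mathbf E_{(PV)^N}[w]=\mathbf E_{(P_0V)^N}[\min(M,1)]\ge\pi(S_1)/8 .$$
Define
$$S=\{P\in S_1:\mathbf E_{(PV)^N}[w]\ge1/16\}.$$
Then $\pi(S)\ge\pi(S_1)/16\ge2^{-7}$.

**Step 3: A rejection channel.** Fix $P\in S$ and $\gamma>0$, and let $A=\{Q\in S:\chi(P,Q)\ge\gamma\}$. On input $x$, the channel $U$ outputs $x$ with probability $\alpha(1+\phi_P(x)/2)$, and $\perp$ otherwise. This probability lies between $\alpha/2$ and $\alpha B<1$. By construction,
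$$P_0U=PV=:\nu .$$
On input $Q$, the output of $U$ differs from $\perp$ with probability $\alpha(1+\chi(P,Q)/2)$. Hence
$$\frac{d(QU)}{d\nu}(y)=\begin{cases}1+\phi_Q(y),&y\neq\perp,\\[2pt] 1-\dfrac{\alpha\chi(P,Q)}{2(1-\alpha)},&y=\perp.\end{cases}$$

Let $T$ be the operator of Lemma 3.2 for the measure $\nu$. In a product of likelihood ratios, it replaces each factor $\ell$ by $(1+\ell)/2$. Away from $\perp$, the new factor equals (3). At $\perp$, for $Q\in A$, it is
$$1-\frac{\alpha\chi(P,Q)}{4(1-\alpha)}\in[0,e^{-\alpha\gamma/4}].$$
Put $f=M_A^U$, and let $k(y)$ count the symbols $\perp$ in $y$. Since $A\subseteq S_1$, summing over $Q\in A$ gives
$$Tf(y)\le e^{-\alpha\gamma k(y)/4}\,M(y).\tag{4}$$

**Step 4: Comparing the channels.** Let $g=w\cdot\mathbf 1\{k\ge N/2\}$. All expectations in this step are under $\nu^N$. Since $wM\le1$, inequality (4) gives
$$\mathbf E[g\cdot Tf]\le e^{-\alpha\gamma N/8}.$$

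Markov's inequality gives $\Pr[k<N/2]\le2\alpha\le1/32$. Using $\nu=PV$ and $P\in S$, we get
$$\mathbf E[\sqrt g]\ge\mathbf E[g]\ge1/16-1/32=1/32 .$$
Using $\nu=P_0U$ and (2), we get
$$\mathbf E[\sqrt f]\ge\mathbf E[\min(f,1)]\ge\pi(A)/8 .$$
Lemma 3.2 now yields $(\pi(A)/256)^2\le e^{-\alpha\gamma N/8}$, which is the claimed bound. ∎

### 3.3 The Role of Boundedness

**Remark 3.3.** Let $B\ge2$ and $0<\delta\le1/2$. Take a single alternative whose likelihood ratio equals $B$ on a set of $P_0$-measure $\delta/B$ and is constant elsewhere. Its total variation distance from $P_0$ is at most $\delta$, so $N^*=\Omega(1/\delta)$. However, $\chi(P,P)=\Omega(\delta B)$, so $N_{\rm cor}=O(1/(\delta B))$.

**Corollary 3.4.** *Let $q>4$, and suppose that $\mathbf E_0[(dP/dP_0)^q]\le D$ for all $P\in\mathcal P$. Then every integer $1\le N<N^*$ satisfies*
$$N\le2^{17}(100DN)^{2/(q-2)}N_{\rm cor}.$$

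*Proof.* Put $b=(100DN)^{2/(q-2)}$. Replace each likelihood ratio $\ell$ by
$$\ell'=\min(\ell,b)+\mathbf E_0[(\ell-b)_+].$$
This is a probability density bounded by $2b$. In $L^2(P_0)$,
$$\|\ell-\ell'\|\le\|(\ell-b)_+\|\le\sqrt{Db^{2-q}}=\frac1{100N\sqrt D}.$$
So the replacement changes each $r_\pi$ by at most $1/100$. Since $\|\ell-1\|\le\sqrt D$, it changes each correlation by at most $1/N$.

As $R(N)>3/10$, some prior on the modified class has $r_\pi\ge1/4$. Apply (1) to it. For the original correlations this gives $\mathbf E[e^{t\chi}]\le2e^{t/N}\le4$ at $t=N/(2^{16}b)$. By Fact 2.3(2), $N_{\rm cor}\ge t/2$. ∎

## 4 The Sharp Constant for Gaussian Means

By sufficiency, $N$ samples from $N(\theta,I)$ are equivalent to one sample from $N(\sqrt N\theta,I)$. We may therefore rescale $\Theta$ and take $N=1$. Throughout this section, $g\sim N(0,I)$ and
$$L(x)=\int e^{\langle\theta,x\rangle-\|\theta\|^2/2}\,d\pi(\theta).$$

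**Proposition 4.1.** *Let $\pi$ be any probability measure on $\mathbb R^n$, let $K>0$ and $\kappa\in\mathbb R$, and put*
$$S=\{\theta:\Pr[L(g+\theta)\le K]\ge\Phi(\kappa)\}.$$
*For every $\theta\in S$ and $\tau>0$,*
$$\pi\{\theta'\in S:\langle\theta,\theta'\rangle\ge\tau\}\le\frac{2K}{\Phi(\kappa)}\max\Big\{e^{-\tau},\ e^{-\tau/2+(1-\kappa)(\sqrt\tau+1)}\Big\}.$$

*Proof of Theorem 1.1.* Fix a prior $\pi$. Put $r=r_\pi>0$, $K=2/r$, and $\Lambda=\log(4/r)>1$. For $\theta\sim\pi$,
$$r=\mathbf E[\min(1,1/L(g+\theta))]\le\Pr[L(g+\theta)\le K]+r/2.$$
Choose $\kappa<0$ with $\Phi(\kappa)=r/4$. The set $S$ of Proposition 4.1 then has $\pi(S)\ge r/4=e^{-\Lambda}$. Since $\kappa^2\le2\Lambda$, the number $a=1-\kappa$ satisfies $a\le a^2\le6\Lambda$.

The tail bound of the proposition becomes $e^{2\Lambda+a}e^{-\tau/2+a\sqrt\tau}$. We integrate it, using $a\sqrt\tau\le\delta\tau/2+a^2/(2\delta)$. For every $\theta\in S$,
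$$\int_Se^{(1/2-\delta)\langle\theta,\theta'\rangle}d\pi(\theta')\le1+\tfrac12e^{2\Lambda+a}\int_0^\infty e^{-\delta\tau+a\sqrt\tau}d\tau\le1+\delta^{-1}e^{2\Lambda+a+a^2/(2\delta)}\le1+e^{8\Lambda/\delta}.$$
Conditioning $\pi$ on $S$ gives
$$\mathcal E(\tfrac12-\delta)\le e^\Lambda(1+e^{8\Lambda/\delta})\le e^{9\Lambda/\delta}=(4/r)^{9/\delta}.$$
Solve for $r$ and apply Fact 2.1 to obtain the upper bound on $R$.

Finally, undo the rescaling, and suppose that $R(N)>3/10$. Taking $\delta=1/4$ gives $\mathcal E(N/4)<2^{144}$. Hence $N_{\rm cor}\ge N/576$ by Fact 2.3(2). ∎

### 4.1 A Lower-Tail Inequality for Log-Convex Functions

Let $\gamma_n$ be the standard Gaussian measure. Ehrhard's inequality [Ehr83] states that, for closed convex sets $C,C'$ of positive measure and $\lambda\in[0,1]$,
$$\Phi^{-1}\big(\gamma_n(\lambda C+(1-\lambda)C')\big)\ge\lambda\Phi^{-1}(\gamma_n(C))+(1-\lambda)\Phi^{-1}(\gamma_n(C')).$$

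**Lemma 4.2.** *Let $M:\mathbb R^n\to(0,\infty)$ be log-convex, with $m=\mathbf E[M(g)]<\infty$. Let $p=\Phi(\kappa)$ and $\tau>0$. Suppose that*

1. $\mathb E[M(g)\,\mathbf 1\{M(g)\le1\}]\ge pm$, *and*
2. $\Pr[M(g)\le e^{-\tau}]\ge p$.

*Then $m\le\frac2p\max\{e^{-\tau},e^{-\tau/2+(1-\kappa)(\sqrt\tau+1)}\}$.*

*Proof.* Define the nondecreasing function
$$u(z)=\inf\{t:\Pr[\log M(g)\le t]\ge\Phi(z)\}.$$
For $Z\sim N(0,1)$, the variable $u(Z)$ has the law of $\log M(g)$. Applying Ehrhard's inequality to the sets $\{\log M\le u(z)\}$ and $\{\log M\le u(z')\}$ shows that $u$ is convex. Hypothesis 2 gives $u(\kappa)\le-\tau$.

We may assume that $m>2e^{-\tau}$. Then $u$ is not constant, so it is unbounded above and has a unique zero $z_1>\kappa$. Let
$$\ell(z)=s(z-z_1),\qquad s=\frac{\tau}{z_1-\kappa}.$$
The convex function $u-\ell$ is nonpositive at $\kappa$ and zero at $z_1$. Therefore $u\le\ell$ on $[\kappa,z_1]$ and $u\ge\ell$ on $[z_1,\infty)$. Also, $u\le-\tau$ on $(-\infty,\kappa]$.

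Put $d=z_1-s$ and
$$m_\ell=\mathbf E[e^{\ell(Z)}]=e^{s^2/2-s\kappa-\tau}.$$
Completing the square gives $\mathbf E[e^{\ell(Z)}\mathbf 1\{Z\le z_1\}]=m_\ell\Phi(d)$. Hypothesis 1, applied on each side of $z_1$, now yields
$$pm\le pe^{-\tau}+m_\ell\Phi(d),\qquad(1-p)m\ge m_\ell(1-\Phi(d)).$$
Since $m>2e^{-\tau}$, it follows that
$$m\le\frac{2m_\ell}p\qquad\text{and}\qquad\frac{\Phi(d)}{1-\Phi(d)}\ge\frac12\cdot\frac{\Phi(\kappa)}{1-\Phi(\kappa)}.\tag{5}$$

The derivative of $\log\frac{\Phi(x)}{1-\Phi(x)}$ is at least $\frac{\Phi'(|x|)}{1-\Phi(|x|)}\ge\sqrt{2/\pi}>\log2$. So (5) implies $d\ge\kappa-1$. As $d=\kappa+\tau/s-s$, we conclude that $s\le\sqrt\tau+1$.

The function $s^2/2-s\kappa-\tau$ is convex in $s$. Evaluating it at the endpoints of $[0,\sqrt\tau+1]$ gives
$$\log m_\ell\le\max\{-\tau,\ -\tau/2+(1-\kappa)(\sqrt\tau+1)\}.$$
The first inequality in (5) finishes the argument. ∎

### 4.2 Proof of Proposition 4.1

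Let $A=\{\theta'\in S:\langle\theta,\theta'\rangle\ge\tau\}$, and assume that $\pi(A)>0$. Define
$$M(x)=\frac1K\int_Ae^{\langle\theta',x\rangle-\|\theta'\|^2/2}\,d\pi(\theta').$$
This function is positive and finite, and it is log-convex by Hölder's inequality. Its mean is $m=\pi(A)/K$.

Since $M\le L/K$ and $A\subseteq S$,
$$\mathbf E[M(g)\mathbf 1\{M(g)\le1\}]\ge\mathbf E[M(g)\mathbf 1\{L(g)\le K\}]=\frac1K\int_A\Pr[L(g+\theta')\le K]\,d\pi(\theta')\ge\Phi(\kappa)\,m.$$
Translating the argument of $L$ gives $L(g+\theta)\ge e^\tau KM(g)$. Since $\theta\in S$, this implies $\Pr[M(g)\le e^{-\tau}]\ge\Phi(\kappa)$. Both hypotheses of Lemma 4.2 hold, and its conclusion is the proposition. ∎

**Remark 4.3 (The factor 2 is optimal).** Let $\Theta=\{e_1,\dots,e_n\}$. By Fact 2.3(3), $\mathcal E(t)=1+(e^t-1)/n$. This diverges at $t=(1+\eta)\log n$ for every fixed $\eta>0$.

For the uniform prior, $L$ is an average of $n$ independent copies of $e^{\sqrt NZ-N/2}$ under the null. For $1<q\le2$, the von Bahr–Esseen inequality [vBE65] states that $\mathbf E|\sum X_i|^q\le2\sum\mathbf E|X_i|^q$ for independent centered variables. It gives
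$$\mathbf E_0|L-1|^q=O\big((e^{qN/2}/n)^{q-1}\big).$$
Taking $q$ close to $1$ shows that $R(N)\to1$ whenever $N\le(2-\eta)\log n$.

Because Proposition 4.1 is dimension-free, it also applies to infinite sequences. There it reaches the exponent $1/2$ exactly.

**Corollary 4.4.** *Let $g$ be an i.i.d. standard Gaussian sequence, and let $\theta\sim\pi$ be an independent random sequence. Suppose that the law of $g+\theta$ is absolutely continuous with respect to that of $g$. Then there are sets $S$, of $\pi$-measure arbitrarily close to $1$, such that*
$$\sup_n\ \sup_{\theta\in S}\int_S\exp\Big(\tfrac12\sum_{i\le n}\theta_i\theta_i'\Big)d\pi(\theta')<\infty.$$

*Proof.* Let $L_n$ be the likelihood ratio of the first $n$ coordinates. It is a nonnegative martingale under the null. Hence $\sup_nL_n<\infty$ almost surely under both laws. The sets
$$S_K=\{\theta:\Pr[\sup_nL_n(g+\theta)\le K]\ge\Phi(2)\}$$
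therefore increase to a set of full measure. Apply Proposition 4.1 with $\kappa=2$ to the first $n$ coordinates. On $S_K$, the integral is at most
$$1+\tfrac32K\int_0^\infty(e^{-\tau/2}+e^{-\sqrt\tau})\,d\tau=1+6K .\qquad∎$$

## 5 Applications

### 5.1 General Principles for Testing

**Corollary 5.1.** *Suppose that $dP/dP_0\le B$ on $\mathcal P$.*

1. *(SQ dimension.) Let $t^*$ be the supremum of all $t$ for which some prior satisfies $\Pr[|\chi(P,Q)|\ge\gamma]\le4e^{-t\gamma}$ for every $\gamma>0$. Then $t^*/6\le N^*\le1+2^{15}Bt^*$.*
2. *(Gaussian equivalence.) If the domain is finite, then $N^*$ is within a factor of $O(B)$ of the sample complexity of Gaussian mean testing for $\Theta=\{\phi_P:P\in\mathcal P\}\subseteq L^2(P_0)$.*
3. *(Null variance suffices.) Suppose that a statistic $F$ of $N$ samples has $\mathbf E_0[F]=0$, $\mathbf E_0[F^2]\le1$, and $\mathbf E_{P^N}[F]\ge2$ for all $P\in\mathcal P$. Then $N^*=O(BN)$.*

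*Proof.* For part 1, the tail bound implies $\mathbf E[e^{t\chi/2}]\le5$, so $N_{\rm cor}\ge t/6$ by Fact 2.3(2). Conversely, $\mathbf E[e^{t\chi}]\le2$ implies $\mathbf E[e^{t|\chi|}]\le4$ by Fact 2.3(1). Apply this and Markov's inequality to the prior in (1).

For part 2, the two problems have the same function $\mathcal E$. Apply Theorems 1.1 and 1.2.

For part 3, Cauchy–Schwarz gives $4\le\mathbf E_0[F(L_\pi-1)]^2\le\mathbf E_0[L_\pi^2]-1$ for every prior. Thus $\mathcal E(N)\ge5$ and $N_{\rm cor}\le N$. ∎

To compare part 1 with the definition in [FGRVX17, DKS17], draw $\lfloor e^{t\gamma/2}/2\rfloor$ alternatives from the prior. With positive probability, all their pairwise correlations are at most $\gamma$ in absolute value.

We also obtain an answer for every symmetric combinatorial testing problem in the model of [ABDL10]. Let $\mathcal C$ be a family of subsets of $[n]$ on which a group of coordinate permutations acts transitively. We test $N(0,I)$ against $\{N(\mu\mathbf 1_C,I):C\in\mathcal C\}$ from one observation. Let $Z$ be the size of the intersection of two independent uniform members of $\mathcal C$. Theorem 1.1 and Fact 2.3(3) give
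$$\frac1{1+\mathbf E[e^{\mu^2Z}]}\le R(1)\le4\,\mathbf E\big[e^{(1/2-\delta)\mu^2Z}\big]^{-\delta/9}.$$
The law of $Z$ therefore determines the detection threshold for $\mu$ within a factor of $\sqrt2$.

### 5.2 Proof of Theorem 1.3

The Hermite expansion in [DKS17, Sections 3.1 and 6.2] gives
$$\chi(\mathbf P_v,\mathbf P_{v'})=\sum_{j\ge2}a_j^2s^j,\qquad s=\langle v,v'\rangle .$$
By Fact 2.3(3), we may compute $\mathcal E$ with $v,v'$ uniform on the sphere. Write $S_m=\sum_{j=2}^ma_j^2\le W\log m$.

**Lower bound.** For $|s|<1$, summation by parts gives
$$\chi\le(1-|s|)\sum_{m\ge2}S_m|s|^m\le W\sum_{j\ge2}|s|^j\log\frac j{j-1}\le2W\log\frac1{1-s^2}.$$
The variable $s^2$ has the Beta distribution with parameters $1/2$ and $x=(n-1)/2$. At $t=x/(4W)$, therefore,
$$\mathcal E(t)\le\mathbf E[(1-s^2)^{-x/2}]=\frac{\mathrm{Beta}(1/2,x/2)}{\mathrm{Beta}(1/2,x)}\le2 .$$
The last step holds because $x\,\mathrm{Beta}(1/2,x)=\sqrt\pi\,\Gamma(x+1)/\Gamma(x+1/2)$ is increasing. Thus $N_{\rm cor}\ge(n-1)/(8W)$.

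**Upper bound.** Fix $m\ge2$ with $S_m>0$. The sphere has a $\sqrt{2/m}$-net of size at most $(1+\sqrt{2m})^n\le m^{2n}$. Hence $\Pr[s\ge1-1/m]\ge m^{-2n}$. On this event $\chi\ge S_m/4$, so
$$\mathcal E(t)\ge m^{-2n}e^{tS_m/4}.$$
This exceeds $2$ at $t=12n\log m/S_m$. Optimizing over $m$ gives $N_{\rm cor}\le12n/W$.

Theorem 1.2 now gives both bounds. Its additive $1$ is absorbed because $W=O(B)$. ∎

## 6 Robustly Testing an Arbitrary Set of Means

The lower bound in Theorem 1.4 rests on the following lemma.

**Lemma 6.1.** *Let $\alpha,\delta,h>0$, and let $\pi$ be a prior on the ball of radius $\alpha$. Suppose that $\pi\{\langle u,\theta\rangle\ge\delta\}\le e^{-h}$ for every unit vector $u$. Put $\sigma^2=\alpha^2/h$. There is a prior $\pi'$ with the same support whose mean $\bar\theta$ satisfies $\|\bar\theta\|\le2\delta+2\sigma$, and*
$$\mathbf E_{\pi'}\big[e^{\langle\lambda,\theta-\bar\theta\rangle}\big]\le e^{\sigma^2\|\lambda\|^2/2}\qquad\text{for all }\lambda\in\mathbb R^n.$$

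*Proof.* Let $\lambda_*$ be a global maximizer of
$$F(\lambda)=\log\mathbf E_\pi[e^{\langle\lambda,\theta\rangle}]-\sigma^2\|\lambda\|^2/2,$$
and let $\pi'(\theta)\propto e^{\langle\lambda_*,\theta\rangle}\pi(\theta)$. Stationarity gives $\bar\theta=\sigma^2\lambda_*$. The inequality $F(\lambda_*+\lambda)\le F(\lambda_*)$ is then the asserted sub-Gaussian bound.

Since $\|\bar\theta\|\le\alpha$, we have $\alpha\|\lambda_*\|\le h$. Therefore
$$0=F(0)\le F(\lambda_*)\le\log\big(e^{\delta\|\lambda_*\|}+e^{\alpha\|\lambda_*\|-h}\big)-\frac{\sigma^2\|\lambda_*\|^2}2\le\delta\|\lambda_*\|+\log2-\frac{\sigma^2\|\lambda_*\|^2}2 .$$
This gives $\|\bar\theta\|^2\le2\delta\|\bar\theta\|+2\sigma^2\log2$, and hence $\|\bar\theta\|\le2\delta+2\sigma$. ∎

*Proof of Theorem 1.4.*

**Lower bound.** Fix $h$ with $64K^2\le h<H(\epsilon/4)$. Apply Lemma 6.1 with $\alpha=K\epsilon$ and $\delta=\epsilon/4$. Then $\sigma\le\epsilon/8$ and $\|\bar\theta\|\le\epsilon$.

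For $\theta\sim\pi'$, put $\xi=\theta-\bar\theta$ and $\eta=\epsilon/2$. Following the construction in [DKS17], define
$$P_\xi=(1-\eta)N(\xi,I)+\eta\,N\Big(-\frac{1-\eta}\eta\xi,\ I\Big).$$
Its total variation distance from $N(\theta,I)$ is at most $\eta+\|\bar\theta\|/2\le\epsilon$, so it is a valid alternative.

The distribution $P_\xi$ is a mixture of $N(Y\xi,I)$ over a scalar $Y$ with $\mathbf E[Y]=0$, $\mathbf E[Y^2]\le1/\eta$ and $|Y|\le1/\eta$. Let $Y'$ be an independent copy, and put $s=\langle\xi,\xi'\rangle$. Since $\|\xi\|,\|\xi'\|\le2K\epsilon$, we have $|YY's|\le16K^2$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$\chi(P_\xi,P_{\xi'})=\mathbf E_{Y,Y'}[e^{YY's}]-1\le2e^{16K^2}s^2/\epsilon^2 .$$

By Lemma 6.1, for each fixed $\xi$ the variable $s$ is sub-Gaussian with variance proxy $v=4\alpha^2\sigma^2=4K^4\epsilon^4/h$. Averaging its moment generating function over a Gaussian argument gives $\mathbf E[e^{s^2/(4v)}]\le\sqrt2$. Thus $\mathbf E[e^{N\chi}]\le\sqrt2$ whenever
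$$N\le\frac{h}{32K^4e^{16K^2}\epsilon^2}.$$
For such $N$, Facts 2.1 and 2.2 give $R(N)>3/10$. Let $h$ increase to $H(\epsilon/4)$.

**Upper bound.** Assume that $H=H(10\epsilon)$ is finite, and let $\Theta'\subseteq\Theta$ be a finite $\epsilon$-net. The finite minimax theorem gives a distribution over unit vectors $u$ such that
$$\Pr_u[\langle u,\theta'\rangle\ge10\epsilon]\ge e^{-H}\qquad\text{for every }\theta'\in\Theta'.$$
The tester draws $J=\lceil3e^H\rceil$ such vectors. It rejects the null if, for one of them, at least a $1/2+\epsilon$ fraction of the samples satisfy $\langle u,x\rangle>0$.

Suppose that $P$ is within distance $\epsilon$ of $N(\theta,I)$ for some $\theta\in\Theta$. With probability at least $1-e^{-3}$, one of the drawn vectors has $\langle u,\theta\rangle\ge9\epsilon$. For this vector, since $\epsilon\le1/10$,
$$P\{\langle u,x\rangle>0\}\ge\Phi(9\epsilon)-\epsilon\ge1/2+2\epsilon .$$
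By Hoeffding's inequality, the two error probabilities sum to at most $e^{-3}+(J+1)e^{-2N\epsilon^2}$. This is below $3/10$ for some $N=O((1+H)/\epsilon^2)$. ∎
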